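\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\B}{\mathcal{B}}
\newcommand{\Pl}{\mathcal{P}}
\newcommand{\store}{\mathit{store}}
\newcommand{\bin}{\mathit{bin}}
\newcommand{\here}{\mathit{here}}
\newcommand{\hand}{\mathit{hand}}
\newcommand{\win}{\mathit{win}}
\newcommand{\inc}{\mathit{inc}}
\newcommand{\dec}{\mathit{dec}}
\newcommand{\zero}{\mathit{zero}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\wrap}{\mathit{wrap}}
\newcommand{\jump}{\mathit{jump}}
\newcommand{\clean}{\mathit{clean}}
\newcommand{\Aud}{\mathrm{Aud}}
\newcommand{\Rev}{\mathrm{Rev}}

\title{Incompressible Solutions for Abstractions of\\ Generalized Planning with Baggable Types}
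\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized planning seeks one plan for a whole family of instances. Recently, Dong et al.\ gave a sound and complete abstraction of proper baggable domains into bounded qualitative numeric planning (BQNP), and named solvers for compact policies as future work. In this paper, we show that solvable abstractions of this kind need not have compact solutions in any representation. We construct a fixed domain, and instances with $n+O(1)$ objects, whose abstractions are solved by a policy, while every program that solves them by observing qualitative states has at least $n2^n\log_2 n-O(1)$ bits. The program may use unbounded time and memory, and no complexity assumption is made. The bound matches the size of a lookup table up to a factor $1+o(1)$, and becomes doubly exponential when the domain may vary. For memoryless policies, the same number of bits is needed just to solve infinitely many instances, in a domain where every action can be undone. Finally, we show that on these finite-object abstractions, given the promise that a solution policy exists, the best worst-case success probability of a randomized solver is $\Theta(1/H)$, where $H$ is the size of a lookup table in bits.
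\end{abstract}

\section{Introduction}

The purpose of generalized planning is to replace infinitely many plans by one finite description \citep{Levesque05}. A common way to obtain such a description is to solve an abstraction and refine its solution \citep{Cui21}. A widely used abstract model is qualitative numeric planning (QNP), whose policies see only whether each numeric variable is zero or positive \citep{Srivastava11,Bonet20}.

\citet{Dong25} showed how to derive an abstraction automatically from an instance of a \emph{proper baggable} domain. It has one counter for each bag of indistinguishable objects. As counters change by exactly one, it is a \emph{bounded} QNP (BQNP) problem. They noted that BQNP is undecidable, following \citet{Helmert02}, and gave a sound but incomplete solver. Another sound termination test for such counters is due to \citet{Srivastava23}. The solver of Dong et al.\ searches an explicit graph of qualitative states, and runs out of memory on some problems with about ten counters. They therefore proposed to study solvers for compact policies. This raises the question of how small a solution can be guaranteed to be.

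Limits on compact solutions have been studied for other planning models. \citet{Liberatore04} showed that optimal policies for succinct Markov decision processes do not always have polynomial size circuits, unless the polynomial hierarchy collapses. \citet{Backstrom12} gave limits on compact classical plans, and used Kolmogorov complexity to show that most plans of certain instances have no short description. However, if solutions can be verified by an algorithm, then one of them always has a very short description, namely ``the first correct solution''. A lower bound for all solutions must then restrict the representation or its running time. This applies to QNP. It also applies to sequential numeric plans, so undecidability of plan existence does not by itself rule out short descriptions.

In this paper, we show that the abstractions of Dong et al.\ can be solvable and yet have no solution with a short description. A \emph{controller} chooses actions from the history of qualitative states, and a \emph{policy} uses only the current one. Size is the length of a shortest program, which receives the planning problem for free. Let $H$ be the logarithm of the number of lookup tables of an abstraction, so that $H+O(1)$ bits suffice whenever a solution policy exists. All our domains have one baggable type and only positive preconditions. We prove the following.
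\begin{enumerate}
\item For a fixed domain, there are abstractions with $n+O(1)$ counters that are solved by a policy, but by no controller with fewer than $n2^n\log_2 n-O(1)=(1-o(1))H$ bits (Theorem~\ref{t:main}). There is also an abstraction that is solved by a controller, but by no computable one (Theorem~\ref{t:kleene}).
\item For policies, the bound $n2^n\log_2 n-O(1)$ holds in a fixed reversible domain, even though one plan of constant length solves all instances. Every smaller policy solves only finitely many instances (Theorem~\ref{t:rev}).
\item If a solution policy exists and each instance has finitely many reachable states, a randomized solver can find one with probability $\Omega(1/H)$. For a fixed domain, no randomized solver does better than $O(1/H)$ (Theorem~\ref{t:rand}).
\end{enumerate}
To the best of our knowledge, these are the first unconditional size lower bounds for such abstractions that hold for all representations.

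The idea of forcing every solution to avoid an enumerable set of compressible strings comes from the complex tilings of \citet{Durand08}. The two counting arguments behind Theorem~\ref{t:rand} are adapted from \citet{Levin13}. The obstacle in our setting is that the abstract actions never require a counter to be zero, and that each instance has a fixed supply of objects. We give two ways to enforce zero tests. The first punishes a false claim that a counter is zero, in the spirit of \citet{Jancar95}, with the unknown size of a bag in the role of the opponent. The second uses the fact that a policy must act alike in states that look alike, which \citet{Littman94} used to prove hardness for finite systems.

\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$, and all logarithms have base 2. For $n\ge2$, let
\[
\ell_n=n2^n,\qquad L_n=\ell_n\log n .
\]
Thus there are $2^{L_n}$ words in $[n]^{\ell_n}$.

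\subsection{Bounded QNP}

A BQNP problem $\B=\langle V_N,V_B,\mathit{Init},\mathit{Goal},\mathit{Ops}\rangle$ has counters $V_N$, which range over the natural numbers, and propositional variables $V_B$. A \emph{state} gives a value to each variable. Its \emph{qualitative state} (qstate) records the propositional values and which counters are zero. Goals and preconditions are sets of propositional literals and conditions $N=0$ or $N>0$. An action sets propositional variables and changes counters by one. Here $\mathit{Init}$ is always a qstate, and an action that decreases $N$ always requires $N>0$. An \emph{instance} of $\B$ is given by an initial state whose qstate is $\mathit{Init}$.

\begin{definition}
A \emph{controller} is a partial map from nonempty finite sequences of qstates to actions. It is a \emph{policy} if it depends only on the last qstate. Its \emph{trajectory} on an instance is obtained by applying the action prescribed for the qstates seen so far, until the goal holds or no applicable action is prescribed. It \emph{solves the instance} if the trajectory reaches the goal, and it \emph{solves} $\B$ if it solves all instances.
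\end{definition}

Policies are the solutions considered by Dong et al. Controllers also include finite-state controllers and arbitrary programs that test qstates.

\begin{definition}
Let $R(\B)$ be the least set of qstates that contains $\mathit{Init}$ and is closed under applicable actions, where a decrease may make the counter zero or leave it positive. A \emph{table} is a policy that selects one applicable action for each qstate of $R(\B)$ that has one, and is undefined elsewhere. $H(\B)$ is the logarithm of the number of tables.
\end{definition}

\subsection{Abstraction of Baggable Domains}

A type in a STRIPS domain is \emph{baggable} if no predicate or action schema has two arguments of that type, and the predicates involving it are partitioned into \emph{mutex groups}. Each object of the type occurs in exactly one true atom of each group, and all actions preserve this property. A domain with exactly one baggable type is \emph{proper} \citep{Dong25}.

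We regard the mutex groups as part of a planning instance $\Pl$, so its abstraction $\B_\Pl$ is computable from $\Pl$. Our constructions need only the case of one baggable type, with one mutex group, whose objects all have the same goal atoms. The abstraction of Dong et al.\ is then as follows.
\begin{itemize}
\item For each atom $\varphi(b)$ of the group with its non-baggable arguments instantiated, a counter holds the number of objects $b$ that satisfy it. Ground atoms without a baggable argument become propositional variables.
\item $\mathit{Init}$ is the qstate of the initial state of $\Pl$. Propositional goals are kept. A goal $\varphi(b)$ for all $b$ requires all counters other than that of $\varphi$ to be zero.
\item Each action schema is instantiated on its non-baggable arguments, and keeps its propositional preconditions and effects. If it requires $\varphi(b)$, the abstract action requires the counter of $\varphi$ to be positive. If it replaces $\varphi(b)$ by $\psi(b)$, the abstract action decreases the first counter and increases the second.
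\end{itemize}

\subsection{The Size of a Controller}

Fix a partial computable function $U(z,\Pl,h)$ of a bit string, a planning instance and a sequence of qstates. We take $U$ to be universal: for each partial computable $V$ there is a string $y$ with $U(yz,\Pl,h)=V(z,\Pl,h)$ for all arguments.

\begin{definition}
A string $z$ \emph{describes} the controller $h\mapsto U(z,\Pl,h)$ for $\B_\Pl$. The \emph{size} of a controller is the length of its shortest description, or $\infty$ if it has none.
\end{definition}

By universality, a lower bound on size holds, up to an additive constant, for rule lists, decision diagrams, circuits, and any other format from which actions can be computed.

We write $K(w\mid n)$ for plain conditional Kolmogorov complexity, and use three standard facts \citep{Li08}. Fewer than $2^k$ words have $K(w\mid n)<k$. The relation $K(w\mid n)<k$ is computably enumerable (c.e.). If $f$ is partial computable, then $K(f(z,n)\mid n)\le |z|+O(1)$ whenever $f(z,n)$ is defined.

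\begin{proposition}\label{p:upper}
If a policy solves $\B_\Pl$, then so does a table, and every table has size at most $H(\B_\Pl)+O(1)$. If a policy solves $\B_\Pl$ under the QNP semantics, where counters change by arbitrary amounts, then a policy of size $O(1)$ solves $\B_\Pl$.
\end{proposition}

\begin{proof}
All qstates on trajectories lie in $R(\B_\Pl)$. So a solution policy agrees with some table wherever it is used. A table is described by its index in the list of all tables. For the second claim, it is decidable whether a policy is a QNP solution \citep{Srivastava11,Bonet20}, and every QNP solution is a BQNP solution \citep[Proposition~2]{Dong25}. A fixed program can find the first QNP solution and execute it.
\end{proof}

\section{Room Systems and Choice Programs}

In this section, we introduce a notation for a class of baggable domains. We then define the counter programs that these domains will simulate.

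\subsection{Room Systems}

Our domains consist of a robot, some rooms, and indistinguishable balls.

\begin{definition}
A \emph{room system} has a finite set $W$ of \emph{work rooms}, some of which are \emph{sources}, and a finite directed multigraph of \emph{control states}, one of which is initial. For a parameter $n\ge2$, there are also \emph{display rooms} $1,\ldots,n$. The robot is in a display room $p$, which we also call $\here$. Each edge carries one of the following labels.
\begin{itemize}
\item $a\to b$, for distinct $a,b\in W\cup\{\here\}$, moves one ball from $a$ to $b$, and requires $a$ to be nonempty.
\item $a?$, for $a\in W$, only requires $a$ to be nonempty, and $\mathit{skip}$ requires nothing.
\item $\nxt$ requires $p<n$ and increases $p$ by one, and $\wrap$ requires $p=n$ and sets $p$ to $1$. Their inverses are also labels.
\item $\jump$ moves the robot to a display room of the controller's choice.
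\end{itemize}
The goal is either to reach a control state $\win$ or to have all balls in a work room $\bin$.
\end{definition}

A room system defines a STRIPS domain that does not depend on $n$. Its types are $\mathit{ball}$ and $\mathit{room}$, and the work rooms are constants. Its predicates are $\mathit{at}(b,r)$, $\mathit{robot}(r)$, a nullary predicate for each control state, and the static predicates $\nxt(r,r')$, $\wrap(r,r')$ and $\mathit{display}(r)$. Each edge is one action schema, and deletions are applied before additions. For example, an edge from $q$ to $q'$ labelled $a\to\here$ has
\[
\mathit{pre}=\{q,\mathit{robot}(r),\mathit{at}(b,a)\},\quad
\mathit{del}=\{q,\mathit{at}(b,a)\},\quad
\mathit{add}=\{q',\mathit{at}(b,r)\}.
\]
The planning instance $\Pl_n$ has $n$ display rooms, the robot in room 1, and one ball in each source. It has $n+O(1)$ objects and is computable from $n$. We write $\B_n$ for $\B_{\Pl_n}$.

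\begin{proposition}\label{p:room}
The domain of a room system is proper baggable, with one baggable type. The problem $\B_n$ has one counter per room, and its actions and goal are those of the room system. Its instances have any positive number of balls in each source, and no other balls. In a qstate of $R(\B_n)$, a $\jump$ edge out of the current control state gives $n$ applicable actions, and any other edge gives at most one. Moreover, $|R(\B_n)|=O(\ell_n)$.
\end{proposition}

\begin{proof}
Each schema has at most one ball argument and keeps each ball in exactly one room. So $\mathit{ball}$ is baggable, with the mutex group $\{\mathit{at}\}$. The type $\mathit{room}$ is not, since $\nxt$ has two room arguments. All balls have the same goal atoms, so the description in Section~2.2 applies. In every qstate of $R(\B_n)$, the static atoms are as in $\Pl_n$, and exactly one control atom and one $\mathit{robot}$ atom hold. The position of the robot determines all room arguments of an applicable action, except the target of a jump. Finally, there are $O(1)$ control states, $n$ positions, and $2^{n+|W|}$ sets of nonempty rooms.
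\end{proof}

\begin{example}
Take one control state with the loops $\store\to\here$, $\here\to\bin$, $\nxt$ and $\wrap$. The source is $\store$, and all balls must reach $\bin$. Then $H(\B_n)\ge \ell_n$, since at least $\ell_n$ qstates offer two or more actions. Yet a policy of constant size solves $\B_n$: it moves a ball from $\here$ to $\bin$ if it can, and otherwise fetches one from $\store$. We will construct room systems for which almost no such saving is possible.
\end{example}

\subsection{Choice Programs}

Unlike a room system, a choice program has true zero tests and an unlimited supply of balls.

\begin{definition}
A \emph{choice program} has a finite set $C$ of counters and a finite control graph with an initial state. For a parameter $n$, it also operates on the $n$ display rooms and the robot. The edges leaving a control state are one of the following:
\begin{itemize}
\item one edge $\inc(a)$ with $a\in C\cup\{\here\}$, or one edge $\dec(\here)$;
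\item a \emph{test} of $c\in C$, consisting of an edge $\dec(c)$ and an edge $\zero(c)$;
\item the two edges $\nxt$ and $\wrap$;
\item one edge $\jump$;
\item no edge.
\end{itemize}
Here $\dec(a)$ requires $a>0$, and $\zero(c)$ requires $c=0$. A \emph{run} is a maximal execution from the initial state, with the robot in room 1 and all counters and rooms at zero. We require every infinite run to contain infinitely many increments.
\end{definition}

Only jumps involve a choice. So a run is determined by the sequence of its jump targets, which we call its \emph{word}. A \emph{view} is a pair $(p,Z)$, consisting of the position of the robot and the set of nonempty display rooms. There are $\ell_n$ views, and we order them lexicographically.

Let $F$ be a c.e.\ set of pairs $(n,w)$ with $w\in[n]^{\ell_n}$. We call $w\in[n]^{\ell_n}$ \emph{allowed} for $n$ if $(n,w)\notin F$. The next program asks for one letter in each view, and then searches for a reason to reject the resulting word.

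\begin{proposition}\label{p:prog}
For every such $F$ there is a choice program $M_F$ with the following properties for all $n\ge2$.
\begin{enumerate}
\item There is one run $\rho_w$ with word $w$ for each $w\in[n]^{\ell_n}$, and there are no other runs. The $j$-th jump of each run is made from the $j$-th view.
\item The run $\rho_w$ is infinite iff $w$ is allowed.
\item $M_F$ begins with a test, and both branches lead directly to an increment. It has just one $\jump$ edge. On every control path from the initial state to the source of this edge, the last $|C|$ edges increment the $|C|$ counters.
\end{enumerate}
\end{proposition}

\begin{proof}
Finitely many counters with increments and tests can carry out any computation on coded data \citep{Minsky67}. So we only need to describe the use of the rooms. Walking from room $p$ until $\wrap$ has been taken requires $n-p+1$ steps and ends in room 1.

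The program first tests and increments a spare counter, and finds $n$ by walking once around the display. It then loops over the views $(p,Z)$ in order, starting each iteration in room 1 with an empty display. It walks around once, executing $\inc(\here)$ in the rooms of $Z$, and then walks to $p$. It increments all counters, jumps, and decrements all counters. It determines the target of the jump by walking to room 1, and appends this letter to a stored word. It then walks around once more, executing $\dec(\here)$ in the rooms of $Z$.

After the last view, the stored word is the word $w$ of the run. The program now enumerates $F$, incrementing the spare counter after each step of the enumeration. It halts when $(n,w)$ appears.
\end{proof}

\section{Incompressible Controllers}

In this section, we turn a choice program into a room system in which every solution must follow an infinite run of the program. We then derive our main lower bound.

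\subsection{Enforcing Zero Tests by Audits}

All balls start in a store, and a controller cannot tell which ball is the last until it has taken it. We make each claim that $c$ is zero cost one ball. If this ball is the last one, the controller must finish without touching $c$, so the claim is audited.

\begin{definition}
For a choice program $M$, the room system $\Aud(M)$ has the work rooms $C\cup\{\store,\bin\}$. Its only source is $\store$, and all balls must reach $\bin$. Its control graph is obtained from that of $M$ as follows.
\begin{itemize}
\item Edges that move the robot are kept, and $\dec(a)$ becomes $a\to\bin$.
\item For each $c\in C\cup\{\bot\}$ there is a new state $\clean_c$. Its only outgoing edges are the loops $\nxt$, $\wrap$, and $a\to\bin$ for $a\in(C\setminus\{c\})\cup\{\here\}$.
\item An edge $e$ from $q$ to $q'$ labelled $\inc(a)$ becomes an edge $\store\to a$ from $q$ to a new state $q_e$. From $q_e$, an edge $\store?$ leads to $q'$, and an edge $\mathit{skip}$ leads to $\clean_\bot$.
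\item An edge $e$ from $q$ to $q'$ labelled $\zero(c)$ becomes an edge $\store\to\bin$ from $q$ to a new state $q_e$. From $q_e$, an edge $\store?$ leads to $q'$, and an edge $\mathit{skip}$ leads to $\clean_c$.
\end{itemize}
\end{definition}

A \emph{withdrawal} is an action that takes a ball from $\store$. The \emph{open trajectory} of a controller is its trajectory from the initial state with infinitely many balls in $\store$. It \emph{follows} a run of $M$ if it passes through the replacements of exactly the edges of that run, in order and with the same jump targets.

\begin{proposition}\label{p:audit}
Let $\B_n$ be the abstraction for $\Aud(M)$.
\begin{enumerate}
\item If a controller solves $\B_n$, its open trajectory follows an infinite run of $M$.
\item If $M$ has an infinite run for the parameter $n$, some controller solves $\B_n$. If no two jumps of this run are made from the same view, some policy solves $\B_n$.
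\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $\tau$ be the open trajectory, and let $\tau_m$ be the trajectory on the instance with $m$ balls. Before the $m$-th withdrawal the store is nonempty in $\tau_m$, so the goal does not hold and the controller sees the same qstates as in $\tau$. Hence $\tau_m$ and $\tau$ have the same actions up to and including the $m$-th withdrawal, or throughout if there is none.

As $\tau_m$ reaches the goal, it has $m$ withdrawals. This holds for all $m$, so $\tau$ has infinitely many. In particular, $\tau$ never enters a state $\clean_c$. Thus $\tau$ traces an infinite path in the control graph of $M$, and changes the rooms of $C$, the display and the robot as $M$ does. It remains to check the zero tests.

Suppose that the $m$-th withdrawal of $\tau$ belongs to an edge $e$ labelled $\zero(c)$, and that $c$ is nonempty at that time. Then $\tau_m$ arrives at $q_e$ with $\store$ empty and $c$ nonempty. The only applicable action leads to $\clean_c$, where no ball can leave $c$. So $\tau_m$ does not reach the goal, a contradiction.

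(2) Let $\rho$ be the run. At a control state of $M$, the controller takes the edge that $M$ would take, which is determined by the qstate. Its $j$-th jump has the same target as that of $\rho$. At $q_e$, it takes $\store?$ if possible, and $\mathit{skip}$ otherwise. At $\clean_c$, it moves a ball to $\bin$ if possible, and otherwise advances the robot.

Since $\rho$ has infinitely many increments, the controller empties the store on every instance, and then proceeds to some $\clean_c$. Either $c=\bot$ or $c$ is empty, so all remaining balls reach $\bin$. If the jumps of $\rho$ are made from distinct views, the qstate also determines their targets, and this controller can be taken to be a policy.
\end{proof}

\begin{proposition}\label{p:words}
Let $\B_n$ be the abstraction for $\Aud(M_F)$.
\begin{enumerate}
\item If some word is allowed for $n$, a policy solves $\B_n$.
\item There is a partial computable $f$ such that $f(z,n)$ is an allowed word for $n$ whenever $z$ describes a controller that solves $\B_n$.
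\item $L_n\le H(\B_n)\le L_n+O(\ell_n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) follows from Propositions~\ref{p:prog} and~\ref{p:audit}(2).

(2) The function $f$ computes $\Pl_n$, simulates the open trajectory of the controller described by $z$, and returns the targets of the first $\ell_n$ jumps. If the controller solves $\B_n$, this is the word of an infinite run by Proposition~\ref{p:audit}(1), so it is allowed.

(3) Consider a qstate of $R(\B_n)$ at the source of the $\jump$ edge, and a sequence of actions that leads to it. All rooms of $C$ are nonempty, by Proposition~\ref{p:prog}(3). The bin is nonempty, since both branches of the initial test put a ball there and no action removes one. The store is nonempty, since the last withdrawal was followed by $\store?$. So the qstate is determined by its view. Every view occurs, as we can follow a run of $M_F$ on a large instance. Hence there are exactly $\ell_n$ such qstates, each with $n$ applicable actions, and they contribute $L_n$ to $H(\B_n)$. By Proposition~\ref{p:room}, the other $O(\ell_n)$ qstates have $O(1)$ applicable actions each.
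\end{proof}

\subsection{Lower Bounds}

Let
\[
F_K=\{(n,w)\mid w\in[n]^{\ell_n},\ K(w\mid n)<\lfloor L_n\rfloor\}.
\]
This set is c.e. For each $n$, it excludes fewer than $2^{\lfloor L_n\rfloor}$ of the $2^{L_n}$ words, so some word is allowed.

\begin{theorem}\label{t:main}
There is a proper baggable domain with one baggable type, and a computable sequence of its instances $\Pl_n$ with $n+O(1)$ objects, such that for all $n\ge2$:
\begin{enumerate}
\item the abstraction $\B_n$ has $n+O(1)$ counters and is solved by a policy;
\item every controller that solves $\B_n$ has size at least
\[
n2^n\log n-O(1)=\bigl(1-O(1/\log n)\bigr)\,H(\B_n).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take the domain of $\Aud(M_{F_K})$. Part (1) follows from Propositions~\ref{p:room} and~\ref{p:words}(1). If $z$ describes a controller that solves $\B_n$, then $f(z,n)$ is allowed, so
\[
\lfloor L_n\rfloor\le K(f(z,n)\mid n)\le |z|+O(1).
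\]
The comparison with $H(\B_n)$ follows from Proposition~\ref{p:words}(3).
\end{proof}

Thus the upper bound of Proposition~\ref{p:upper} is asymptotically exact. The lower bound becomes doubly exponential if rooms are named by tuples.

\begin{corollary}
For each $k\ge2$, there is a proper baggable domain with an instance, written with $O(k^2)$ symbols in total, whose abstraction is solved by a policy but by no controller of size less than $2^{2^k}-O(1)$.
\end{corollary}

\begin{proof}
We encode $\Aud(M_{F_K})$ differently, for $n=2^k$. Display rooms are named by $k$-tuples of two constants $0$ and $1$, using predicates $\mathit{at}(b,v_1,\ldots,v_k)$ and $\mathit{robot}(v_1,\ldots,v_k)$. Each work room becomes a unary predicate of balls. These predicates and $\mathit{at}$ form one mutex group. A $\nxt$ edge becomes $k$ schemas, the $i$-th of which moves the robot from $(v_1,\ldots,v_{i-1},0,1,\ldots,1)$ to $(v_1,\ldots,v_{i-1},1,0,\ldots,0)$. Every other edge becomes one schema, and each schema has $O(k)$ symbols. The abstraction is $\B_n$, up to renaming and the omission of static atoms and of actions that are never applicable. As the new instance is computable from $n$, the proof of Theorem~\ref{t:main} applies unchanged, and $L_n\ge 2^{2^k}$.
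\end{proof}

The theorem also limits solvers that propose candidates one after another.

\begin{corollary}\label{c:list}
Suppose a deterministic algorithm receives the instance $\Pl_n$ of Theorem~\ref{t:main} and prints a list of descriptions of controllers. Then no solution appears before position $2^{L_n-O(1)}$. In particular, a deterministic solver that returns one answer succeeds for only finitely many $n$.
\end{corollary}

\begin{proof}
The $i$-th controller on the list has size at most $\log i+O(1)$.
\end{proof}

In comparison, the list of all tables has $2^{(1+o(1))L_n}$ entries and contains a solution. When no solution policy exists, memory may help, but there need not be any finite description.

\begin{theorem}\label{t:kleene}
Some instance of a proper baggable domain has an abstraction that is solved by a controller, but by no computable controller.
\end{theorem}

\begin{proof}
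There is a decidable prefix-closed set $T\subseteq\{1,2\}^*$ that has an infinite path but no computable infinite path \citep{Kleene52}. Let $n=2$. Let $M$ repeatedly jump, append the target to a stored word, increment a spare counter, and halt if the word is not in $T$. The words of its infinite runs are exactly the infinite paths of $T$. By Proposition~\ref{p:audit}(2), a controller solves the abstraction for $\Aud(M)$. By Proposition~\ref{p:audit}(1), the open trajectory of a computable solution would give a computable path.
\end{proof}

\section{Reversible Domains}

The audit relies on dead ends. In this section, we show that the lower bound for policies does not need them. A domain is \emph{reversible} if every action applied in a reachable state can be undone by one action, as in the standard Gripper domain. A room system gives a reversible domain if each edge has an opposite edge with the inverse label. The inverse of $a\to b$ is $b\to a$, and that of $\jump$ is $\jump$.

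\subsection{Turnstiles and Diodes}

We use three additional work rooms $u$, $v$ and $\hand$. Let $\alpha$ and $\beta$ be multisets of equally many work rooms other than $\hand$. The \emph{transfer} $\alpha\Rightarrow\beta$ is a path through new control states. It first moves the balls listed in $\alpha$ to $\hand$, one at a time, and then moves them to the rooms listed in $\beta$. Traversed backward along inverse edges, it acts as $\beta\Rightarrow\alpha$.

\begin{definition}
A \emph{gate} leads from an entry state through a new control state, its \emph{hub}, to an exit state. There are two kinds, each consisting of three transfers:
\[
\begin{array}{l|l|l}
 & \text{\emph{turnstile} for a room } c & \text{\emph{diode}}\\ \hline
\text{entry to hub} & t_1:\ 4u\Rightarrow 2u+v+c & d_1:\ 4u\Rightarrow 2u+2v\\
\text{hub to hub} & t_2:\ 2u+v+c\Rightarrow u+3v & d_2:\ u+2v\Rightarrow 3v\\
\text{hub to exit} & t_3:\ u+3v\Rightarrow 4u & d_3:\ 4v\Rightarrow 4u
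\end{array}
\]
A state is \emph{at rest} if $u$ holds four balls and $v$ and $\hand$ are empty.
\end{definition}

From a state at rest, the sequences $t_1t_2t_3$ and $d_1d_2d_2d_3$ are always executable, and they restore all rooms. So gates are no obstacle to a sequential plan. They do constrain a policy, because two visits to the hub may have the same qstate.

\begin{proposition}\label{p:gates}
Consider a room system that contains gates and the inverses of all their edges. Suppose that no other edge touches an inner control state of a gate, and that the goal is to reach a control state that is not such an inner state. Let the trajectory of a policy reach the goal, and let it enter a gate from a state at rest.
\begin{enumerate}
\item If it enters a diode at the entry, it leaves at the exit with all rooms restored.
\item It does not enter a diode at the exit.
\item If it enters a turnstile for $c$ at the entry, then $c$ is empty, and it leaves at the exit with all rooms restored.
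\end{enumerate}
\end{proposition}

\begin{proof}
The trajectory repeats no state, since otherwise the policy would cycle forever. An inner control state of a transfer has just two outgoing edges, one of which undoes the action just taken. So the trajectory completes every transfer that it begins, in either direction. It also never follows a transfer by its inverse. The first action identifies the transfer and its direction. Hence the policy begins the same transfer, in the same direction, at any two visits to a hub with the same qstate.

We write $(i,j)$ when $u$ holds $i$ balls and $v$ holds $j$ balls. At the hub of a diode, the transfers that can be completed are
\[
d_1^{-1},\,d_2 \text{ at }(2,2);\qquad
d_2^{-1},\,d_2 \text{ at }(1,3);\qquad
d_2^{-1},\,d_3 \text{ at }(0,4).
\]
After $d_1$, the trajectory must therefore continue with $d_2,d_2,d_3$, which proves (1). After $d_3^{-1}$, it must take $d_2^{-1}$ at $(0,4)$ and again at $(1,3)$, arriving at $(2,2)$. The qstates at $(1,3)$ and $(2,2)$ are equal. So the policy begins $d_2^{-1}$ once more. This needs three balls in $v$ and cannot be completed, which proves (2).

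For (3), let $c$ hold $k$ balls on entry. After $t_1$, the trajectory is at $(2,1)$ with $k+1$ balls in $c$. Only $t_1^{-1}$ and $t_2$ can be completed there, so it takes $t_2$. It is then at $(1,3)$ with $k$ balls in $c$. Only $t_2^{-1}$ and $t_3$ can be completed there, so it takes $t_3$. The two visits to the hub thus have different qstates, which is possible only if $k=0$.
\end{proof}

\subsection{Lower Bounds for Policies}

We first give a choice program $M$ a finite supply of balls, keeping its zero tests. The graph $M^+$ uses the rooms $C\cup\{\store,\bin,s_1,\ldots,s_4\}$ and is obtained from $M$ as follows.
\begin{itemize}
\item Each label $\dec(a)$ becomes $a\to\bin$.
\item Each label $\inc(a)$ becomes $\store\to a$. From the source of that edge, a new edge $\zero(\store)$ leads to a new state $\win$.
\item There are new states $g_1,\ldots,g_4$. At $g_i$ there is a loop $s_i\to\store$, and an edge $\zero(s_i)$ to $g_{i+1}$, where $g_5$ is the initial state of $M$.
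\end{itemize}
Started at $g_1$ with a total of $m$ balls in $s_1,\ldots,s_4$, the graph $M^+$ moves them to $\store$ and then follows a run of $M$. It reaches $\win$ iff this run has more than $m$ increments.

\begin{definition}
The room system $\Rev(M)$ has the sources $s_1,\ldots,s_4$ and the goal $\win$. It is obtained from $M^+$ in four steps.
\begin{enumerate}
\item Add a new initial state, with an edge $s_1+s_2+s_3+s_4\Rightarrow4u$ to $g_1$.
\item Redirect each edge $e$ from its target $q'$ to a new state $q_e$, and add a diode from $q_e$ to $q'$.
\item Replace each edge $\zero(c)$ by a turnstile for $c$.
\item Expand all transfers into paths, and add the inverse of every edge.
\end{enumerate}
\end{definition}

A \emph{checkpoint} of a trajectory is a state at which it has just completed a transfer $d_3$.

\begin{proposition}\label{p:rev}
Let $\B_n$ be the abstraction for $\Rev(M_F)$.
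\begin{enumerate}
\item If some word is allowed for $n$, a policy solves $\B_n$.
\item If a policy solves an instance, the checkpoints of its trajectory form an execution of $M_F^+$ from $g_1$ to $\win$, in which all zero tests are true.
\item There is a partial computable $f$ such that $f(z,n)$ is an allowed word for $n$ whenever $z$ describes a policy that solves infinitely many instances of $\B_n$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $w$ be allowed. The policy never uses the inverse edges added in step 4. At a state of $M_F^+$, it takes the edge that $M_F^+$ would take, and from the $j$-th view it jumps to the $j$-th letter of $w$. At the hub of a turnstile for $c$, it begins $t_2$ if $c$ is nonempty and $t_3$ otherwise. At the hub of a diode, it begins $d_2$ if $u$ is nonempty and $d_3$ otherwise. All other control states have only one forward edge. This policy enters a turnstile only when its room is empty, so it passes all the gates it enters. It reaches $\win$ on every instance, since $\rho_w$ has infinitely many increments.

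(2) As the trajectory repeats no state, it begins with the initial transfer and the following diode. This gives a checkpoint at $g_1$, which is at rest. Now consider a checkpoint at rest at a state $q\ne\win$. By Proposition~\ref{p:gates}(2), the trajectory does not enter a diode backward. So it leaves $q$ along the replacement of an edge $e$ of $M_F^+$ that starts at $q$.

If $e$ is a zero test, the test is true and the trajectory arrives at $q_e$, by Proposition~\ref{p:gates}(3). In all other cases it arrives at $q_e$ in one step. Unless $e$ is the jump, going back from $q_e$ repeats a state, so the trajectory enters the diode. If $e$ is the jump, the trajectory may first go back and forth between $q$ and $q_e$. This changes only the position of the robot, and has the effect of a single jump. Since the jump is the only edge of $M_F^+$ leaving $q$, the trajectory must again enter the diode at $q_e$.

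By Proposition~\ref{p:gates}(1), the next checkpoint is at rest and results from a correct execution of $e$. The claim follows by induction.

(3) The function $f$ starts the described policy at $g_5$, at rest, with the robot in room 1, infinitely many balls in $\store$, and all rooms other than $\store$ and $u$ empty. It returns the positions of the robot at the first $\ell_n$ checkpoints at the end of the diode that follows the jump.

Let $m_0$ be the largest number of increments that precede the last jump in any of the finitely many runs $\rho_w$. Suppose the policy solves an instance with $m+4$ balls, where $m>m_0$. By (2), its trajectory reaches the state from which $f$ starts, except that $\store$ holds $m$ balls. It then follows a run $\rho_w$ that has more than $m$ increments. The store stays nonempty until the checkpoint after the last jump. Up to that point, the policy therefore sees the same qstates as in the simulation by $f$. Hence $f(z,n)=w$.

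For each $m$ there are only finitely many instances with $m+4$ balls. So if the policy solves infinitely many instances, the run $\rho_{f(z,n)}$ has more than $m$ increments for arbitrarily large $m$. It is then infinite, and $f(z,n)$ is allowed.
\end{proof}

\begin{theorem}\label{t:rev}
There is a reversible proper baggable domain with one baggable type, and a computable sequence of its instances $\Pl_n$ with $n+O(1)$ objects, such that for all $n\ge2$:
\begin{enumerate}
\item one sequence of actions, which does not depend on $n$, solves every instance of $\B_n$;
\item a policy solves $\B_n$;
\item every policy that solves infinitely many instances of $\B_n$ has size at least $n2^n\log n-O(1)$, and $H(\B_n)=O(n2^n\log n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the domain of $\Rev(M_{F_K})$. For (1), perform the initial transfer, and then pass the turnstiles for $s_1,\ldots,s_4$, for the initial test of $M_{F_K}$, and for $\store$ at the first increment. Follow each of these steps by its diode. This sequence is executable on every instance and ends at $\win$. Part (2) is Proposition~\ref{p:rev}(1). For (3), Proposition~\ref{p:rev}(3) gives $\lfloor L_n\rfloor\le K(f(z,n)\mid n)\le|z|+O(1)$ for any description $z$ of such a policy. The bound on $H(\B_n)$ holds because there are $O(\ell_n)$ qstates, each with $O(n)$ applicable actions.
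\end{proof}

The same construction strengthens the undecidability of BQNP to a very restricted class of abstractions.

\begin{corollary}
For some fixed reversible proper baggable domain with one baggable type, it is undecidable whether the abstraction of a given instance is solved by a policy.
\end{corollary}

\begin{proof}
Let $X$ be an undecidable c.e.\ set of integers $n\ge 2$, and let $F=\{(n,w)\mid n\in X,\ w\in[n]^{\ell_n}\}$. By Proposition~\ref{p:rev}, a policy solves the abstraction $\B_n$ for $\Rev(M_F)$ iff $n\notin X$.
\end{proof}

\section{Randomized Solvers}

Coin flips produce nearly incompressible words, so Corollary~\ref{c:list} leaves room for randomized solvers. In this section, we determine their best success probability up to a constant factor. A solver may take any amount of time, and need not halt when it fails.

We call a BQNP problem \emph{locally finite} if each of its instances has finitely many reachable states. This holds whenever the counters count bags in a fixed finite set of objects, and in particular for all the abstractions above.

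\begin{theorem}\label{t:rand}
\leavevmode
\begin{enumerate}
\item There is a randomized algorithm that, given a locally finite BQNP problem $\B$ that is solved by a policy, outputs such a policy with probability at least $1/(2H(\B)+4)$.
\item There is a proper baggable domain with one baggable type, and a computable sequence of its instances $\Pl_n$, such that each $\B_n$ is solved by a policy, $H(\B_n)=(1+o(1))L_n$, and the following holds. Every randomized algorithm, given $\Pl_n$, outputs a description of a controller that solves $\B_n$ with probability $O(1/H(\B_n))$. The constant depends on the algorithm.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By local finiteness, simulation decides whether a given table solves a given instance. So we can enumerate the tables that do not solve $\B$. Write $H=H(\B)$. The algorithm draws $j$ uniformly from $\{0,\ldots,\lceil H\rceil\}$, discards failing tables until at most $2^j$ tables remain, and outputs a remaining table uniformly at random. Let $s\ge1$ be the number of tables that solve $\B$. With probability at least $1/(H+2)$, we have $j=\lceil\log s\rceil$. In that case the algorithm halts, and succeeds with probability at least $s/2^j>1/2$.

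(2) Let $A_1,A_2,\ldots$ be an effective list of all randomized algorithms. For $w\in[n]^{\ell_n}$, put
\[
\mu_n(w)=\sum_{i\ge1}2^{-i}\Pr[A_i(n)=w].
\]
These weights sum to at most 1. Each is the limit of a nondecreasing sequence of rationals $\mu_n^t(w)$, computable from $n$, $t$ and $w$.

We enumerate a set $F$ by running the following process for all $n$ in parallel. Let $k=\lfloor L_n\rfloor$. Let $S$ consist of the first $2^k$ words, and put $(n,w)$ into $F$ for all other words $w$. At stage $t=1,2,\ldots$, check whether $\mu_n^t(S)>2/k$. If so, remove from $S$ the half of its words with the largest weights $\mu_n^t$, and put the corresponding pairs into $F$.

The removed sets are disjoint, and each has $\mu_n$-weight greater than $1/k$. So there are fewer than $k$ removals, and the final set $S_n$ is nonempty. It is exactly the set of words allowed for $n$. As the check fails at all late stages, $\mu_n(S_n)\le2/k$.

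Take the domain of $\Aud(M_F)$. By Proposition~\ref{p:words}, a policy solves $\B_n$, and $H(\B_n)=(1+o(1))L_n$. Given a randomized solver, let $A_i$ be the algorithm that runs it on $\Pl_n$ and returns $f(z,n)$, where $z$ is the output of the solver and $f$ is the function of Proposition~\ref{p:words}(2). Whenever the solver succeeds, $A_i$ outputs a word of $S_n$. So the solver succeeds with probability at most $2^i\mu_n(S_n)\le2^{i+1}/k=O(1/H(\B_n))$.
\end{proof}

\section{Conclusions}

In this paper, we determined how compactly the BQNP abstractions of proper baggable domains can be solved in the worst case. No representation is asymptotically shorter than the index of a lookup table, even if controllers have unbounded memory. For policies, this remains true up to a constant factor in a reversible domain. Our bounds differ from those of \citet{Liberatore04} and \citet{Backstrom12} in that they apply to every solution, with no restriction on the representation and no complexity assumption. They also go beyond the undecidability of BQNP, since they concern problems that are known to be solvable.

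Our domains are built for the purpose, and we make no claim about the standard benchmarks. The bounds also concern controllers that observe only qstates. A generalized plan that reads the whole instance, such as the programs of \citet{Stein26}, avoids them, because it can solve each instance by search. Finally, by Proposition~\ref{p:upper}, no such bound holds for problems that are solvable under the QNP semantics. A guarantee of compact solutions must therefore restrict the problems further or give the controller more information, and for policies reversibility is not a sufficient restriction.

\end{document}
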